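# Posterior Tails for Partial Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal foundation model returns a posterior distribution for a query. Under partial identification, its credible intervals typically miss the ends of the identified set. We show that the Bernstein–von Mises theorem nevertheless holds in the tails. For any causal diagram with discrete observables, any counterfactual query and almost every observational law, the normal Q–Q plot of the posterior has two asymptotes. Their intercepts are efficient estimators of the sharp bounds, and their slopes are the standard errors. The resulting confidence interval uses only the sample size and four posterior quantiles. It is asymptotically valid at *every* observational law, with no smoothness assumption. For linear problems it is uniformly valid under positivity and asymptotically optimal, even where the bounds are not differentiable. We determine how much of the tail is needed when the prior is unknown. For the canonical prior, a polynomially small excess training loss suffices at almost every law.

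## 1. Introduction

When confounders are unobserved, data usually confine a causal query to a set of values. An analyst then needs the ends of that set, and also a measure of how well a finite sample determines them. The ends are the values of an optimization problem (Balke & Pearl, 1997; Zhang et al., 2022; Duarte et al., 2024). Their sampling error depends on how that problem responds to perturbations of the data. Both are normally worked out separately for each diagram and query.

Bellot & Dhir (2026) propose to replace this work with a single prior-data fitted network (PFN; Müller et al., 2022). The network is trained on simulated causal models and outputs a posterior for the query. They state that its credible sets cover the identified set at the nominal rate, and that its support converges to that set. Read as statements about the posterior of the query, neither claim holds, even for a perfectly trained network (Sec. 5). The obstacle is familiar. The bulk of such a posterior reflects the prior however large the sample is (Moon & Schorfheide, 2012). Existing Bayesian methods with exact coverage go back to the optimization problem or to the likelihood, and a PFN supplies neither.

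In this paper, we show that the posterior of the query is nevertheless enough for optimal frequentist inference on the bounds. Let $\xi_n(t)$ be its quantile at level $\Phi(t)$, where $\Phi$ is the standard normal distribution function. For almost every law, and for $t$ growing somewhat faster than $\log n$,

$$
\xi_n(t)=\hat u_n+\frac{\sigma t}{\sqrt n}+o_P(n^{-1/2}). \tag{1}
$$

Here $\hat u_n$ is an efficient estimator of the sharp upper bound, and $\sigma^2$ is its asymptotic variance. The prior has disappeared from the right-hand side. A second line describes the lower tail. Extending these lines back to an ordinary normal critical value gives a confidence interval for the identified set. We prove that this interval remains valid at the exceptional laws where (1) fails.

### 1.1. Preliminaries

A structural causal model (SCM) generates observed variables from independent exogenous variables through recursive structural functions. All observed variables have finite domains. Fix a counterfactual probability $\Psi=P(\mathbf y_{\mathbf x},\dots,\mathbf w_{\mathbf z})$ and a collection of causal diagrams on these variables. The collection may contain one diagram or all of them.

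For each diagram there are fixed finite exogenous domains that reproduce all counterfactual distributions of all its SCMs (Zhang et al., 2022, Thm. 2.4). The parameter space $\Theta$ is therefore a finite disjoint union of products of simplices, one for each diagram and choice of structural functions. The observational probabilities $P_\theta(v)$, the query $\Psi_\theta$ and $1-\Psi_\theta$ are sums of monomials in $\theta$. The sets

$$
K=\{(P_\theta,\Psi_\theta):\theta\in\Theta\},\qquad \mathcal P=\{P_\theta:\theta\in\Theta\}
$$

are compact and semialgebraic, that is, described by finitely many polynomial equations and inequalities.

**Definition 1 (Sharp Bounds).** For $P\in\mathcal P$, the bounds $\ell(P)$ and $u(P)$ are the minimum and maximum of $\{\psi:(P,\psi)\in K\}$.

A law is *positive* if every configuration has positive probability. Let $\mathcal P_+$ be the set of positive laws in $\mathcal P$. A property holds for *generic* laws if it holds outside a semialgebraic subset of $\mathcal P_+$ of lower dimension. This is the meaning of "almost every" above.

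A problem is *linear* if there is one diagram, the variables in each $c$-component share one exogenous variable, and $\Psi$ is affine in the components' distributions over response functions. The bounds of Manski (1990) and of Balke & Pearl (1997) are examples.

The data $\mathcal D_n=(V_1,\dots,V_n)$ are i.i.d. from some $P\in\mathcal P$. We state results for $u$. Replacing $\Psi$ by $1-\Psi$ gives those for $\ell$.

## 2. Bounds from a Posterior

### 2.1. Thick Priors

We use a quantitative form of full support.

**Definition 2 (Thick Prior).** A prior $\Pi$ on $\Theta$ is *thick* if there is $A<\infty$ such that, for all $(Q,\psi)\in K$ and $0<\varepsilon\le 1/2$,

$$
\Pi\{\theta:\ P_\theta(v)\ge(1-\varepsilon)Q(v)\text{ for all }v,\ \ |\Psi_\theta-\psi|\le\varepsilon\}\ \ge\ \varepsilon^A .
$$

A thick prior need not have a density. The *canonical prior* of Bellot & Dhir (2026) gives positive weight to each piece of $\Theta$ and draws the exogenous distributions independently from $\mathrm{Dir}(a,\dots,a)$.

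**Proposition 1 (Thickness).** *The canonical prior is thick for every $a>0$.*

Proofs are in Appendix B.

### 2.2. Tail Intervals

Let $\xi_n(t)$ be any $\Phi(t)$-quantile of the posterior of $\Psi$. Put

$$
r=\log^2 n,\qquad R=\log^3 n,\qquad b_n=\frac1{\sqrt n\,\log n}.
$$

**Definition 3 (Tail Interval).** For a critical value $z>0$, the *tail interval* is $[T_n^-,T_n^+]$, where

$$
T_n^\pm=\frac{(R-z)\,\xi_n(\pm r)-(r-z)\,\xi_n(\pm R)}{R-r}\ \pm\ b_n . \tag{2}
$$

Thus $T_n^+$ draws a line through two points of the Q–Q plot, evaluates it at $z$, and adds a negligible margin. The formula does not refer to the diagram, the query or the prior. It sees the data only through the posterior.

### 2.3. Regular Laws

For a law $P$, define

$$
\langle f,g\rangle_P=\sum_{v:P(v)>0}\frac{f(v)g(v)}{P(v)},\qquad
d_P(Q)^2=\|Q-P\|_P^2+2\sum_{v:P(v)=0}Q(v).
$$

The largest increase of the bound within distance $\rho$ is

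$$
\omega_P(\rho)=\max\{\psi-u(P):(Q,\psi)\in K,\ d_P(Q)\le\rho\}.
$$

**Definition 4 (Regular Law).** A law $P\in\mathcal P_+$ is *regular* if $\sigma=\lim_{\rho\downarrow0}\omega_P(\rho)/\rho$ is finite and, when $\sigma>0$, there is a unique direction of steepest ascent $h$. That is,

$$
\frac{\psi_j-u(P)}{\|Q_j-P\|_P}\to\sigma\quad\Longrightarrow\quad\frac{Q_j-P}{\|Q_j-P\|_P}\to h
$$

for all sequences $(Q_j,\psi_j)\in K$ with $P\ne Q_j\to P$.

At a regular law, let $\varphi(v)=\sigma h(v)/P(v)$, with $\varphi=0$ if $\sigma=0$. This function has mean zero and variance $\sigma^2$. Define the oracle estimator

$$
\hat u_n=u(P)+\frac1n\sum_{i=1}^n\varphi(V_i).
$$

**Proposition 2 (Regularity).**

*(a) In every problem, a generic law is regular. Near it, $\mathcal P$ is a $C^2$ manifold on which $u$ is $C^2$. The function $\varphi$ is the efficient influence function of $u$, and $u$ is locally constant if $\sigma=0$.*

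*(b) In a linear problem, every positive law is regular.*

Part (b) includes kinks of $u$ and laws at which inequality constraints of the diagram are tight.

## 3. What do the tails converge to?

Throughout this section the prior is thick. Call a deterministic sequence $t_n$ *admissible* if $t_n/\log n\to\infty$ and $t_n$ is bounded by a power of $\log n$.

**Theorem 1 (Bernstein–von Mises in the Tail).** *At every regular law and for every admissible sequence,*

$$
\xi_n(t_n)=\hat u_n+\frac{\sigma t_n}{\sqrt n}+o_P(n^{-1/2}).
$$

*In particular,*

$$
T_n^+=\hat u_n+\frac{z\sigma}{\sqrt n}+o_P(n^{-1/2}),\qquad \sqrt n\,\frac{\xi_n(R)-\xi_n(r)}{R-r}\xrightarrow{P}\sigma .
$$

The user of a foundation model cannot be expected to check regularity. The next result shows that no check is needed for validity.

**Theorem 2 (Frequentist Coverage).**

*(a) In every problem and at every $P\in\mathcal P$, we have $T_n^+\to u(P)$ in probability and*

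$$
\liminf_{n\to\infty}\ \Pr\nolimits_P\{u(P)\le T_n^+\}\ge\Phi(z).
$$

*(b) At a regular law with $\sigma>0$, this probability converges to $\Phi(z)$.*

*(c) In a linear problem, for every $\eta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P:\ \min_vP(v)\ge\eta}\Pr\nolimits_P\{u(P)\le T_n^+\}\ge\Phi(z).
$$

Part (a) allows empty cells, multiple optimizers and discontinuous bounds. It also covers laws at which a prior over diagrams concentrates on a sparse diagram although denser ones remain compatible with the data.

Knowing the diagram and solving the optimization problem exactly cannot improve on (2) to first order.

**Theorem 3 (Optimality).** *Let $P$ be regular with $\sigma>0$. Let $U_n$ be any statistic such that $\liminf_n\Pr_{P_n}\{u(P_n)\le U_n\}\ge\Phi(z)$ for all sequences $P_n=P+O(n^{-1/2})$ in $\mathcal P$. Then, for every $x>0$,*

$$
\limsup_n\Pr\nolimits_P\Big\{U_n\le u(P)+\frac x{\sqrt n}\Big\}\ \le\ \Phi\Big(\frac x\sigma-z\Big)=\lim_n\Pr\nolimits_P\Big\{T_n^+\le u(P)+\frac x{\sqrt n}\Big\}.
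$$

In a linear problem, $T_n^+$ itself meets the coverage requirement by Thm. 2(c). It is therefore optimal at every fixed positive law with $\sigma>0$, including kinks. It may be conservative along sequences that approach a kink, which is consistent with the impossibility results of Hirano & Porter (2012).

Applying these results to both ends gives our main conclusion.

**Corollary 1 (Universal Inference).** *Take $z=\Phi^{-1}(1-\alpha/2)$. For every collection of diagrams, counterfactual query, thick prior and law $P\in\mathcal P$, the tail interval converges in probability to $[\ell(P),u(P)]$ and contains it with asymptotic probability at least $1-\alpha$. At generic laws, its endpoints are those of the efficient Wald interval up to $o_P(n^{-1/2})$.*

## 4. How accurate must the network be?

The posterior enters Thms. 1–3 only through Lemma 1 in Appendix B. The proof of that lemma tolerates bins of width $1/n$ and errors in tail probabilities by any fixed power of $n$. Only its constants change. The tail may thus be known very roughly, but it must be known far out.

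By Thm. 1, $2\xi_n(t_n)-\xi_n(2t_n)$ recovers $\hat u_n$ for every admissible $t_n$. This uses tail probabilities $\exp(-C_n\log^2n)$, where $C_n\to\infty$ as slowly as we like. No rule that works for all thick priors can use less.

**Proposition 3 (Necessary Depth).** *For every $C>0$ there are a problem, a regular law and two thick priors with the following property. No sequence of maps $\Gamma_n$ satisfies $\Gamma_n(q_n)=\hat u_n+o_P(n^{-1/2})$, under both priors, for every data-dependent distribution $q_n$ within total variation $\exp(-C\log^2n)$ of the posterior of $\Psi$.*

The canonical prior has more structure, and for it polynomial depth is enough. Consider a PFN $q_n(\cdot\mid\mathcal D_n)$ that predicts $\Psi$ in bins of width $1/n$. Its excess log-loss under the prior is

$$
\epsilon_n=\mathbb E\ \mathrm{KL}\big(\text{binned posterior}\ \big\|\ q_n(\cdot\mid\mathcal D_n)\big).
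$$

Fix $0<\gamma_1<\gamma_2<\gamma_3$, and let $x_j$ be the network's $(1-n^{-\gamma_j})$-quantile. Suppose that $x_3-x_1>n^{-1/2}$ and that the three points $(x_j,\gamma_j\log n)$ lie on a parabola

$$
x\mapsto c+\frac{(x-\hat m)^2}{2\hat s^2},\qquad \hat s>0 .
$$

Then set $\widetilde T_n=\hat m+z\hat s+b_n$. Otherwise set $\widetilde T_n=x_3+b_n$.

**Theorem 4 (Trained Networks).** *Let $\Pi$ be the canonical prior with rational $a$ and thickness exponent $A$. For each generic $P$ there is a rational $\kappa(P)\in[0,A]$ with the following properties.*

*(a) If $\sigma>0$, then with probability tending to one, uniformly in $0\le t\le\log n$,*

$$
\log\Pi\Big(\Psi\ge\hat u_n+\frac{\sigma t}{\sqrt n}\ \Big|\ \mathcal D_n\Big)=-\frac\kappa2\log n-\frac{t^2}2+O(\log\log n).
$$

*(b) If $\gamma_1>\kappa/2$ and $\epsilon_n=o(n^{-\gamma_3-A})$, then $\widetilde T_n=\hat u_n+z\sigma/\sqrt n+o_P(n^{-1/2})$.*

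*(c) If $\theta$ is drawn from the prior, $\epsilon_n=o(n^{-\gamma_3})$ suffices for the same expansion, on the event that $P_\theta$ is generic with $\kappa(P_\theta)<2\gamma_1$.*

The training objective and the prior are unchanged. Only the reading of the output is different.

## 5. Examples

**Two binary variables.** Take the diagram $\{X\to Y,\ X\leftrightarrow Y\}$, the query $\Psi=P(Y_1=1)$, and a $\mathrm{Dir}(a,\dots,a)$ prior on the eight values of $(X,Y_0,Y_1)$. Under both prior and posterior,

$$
\Psi_\theta=P_\theta(X{=}1,Y{=}1)+\sum_{y}P_\theta(X{=}0,Y{=}y)\,B_y ,
$$

where $B_0,B_1$ are i.i.d. $\mathrm{Beta}(a,a)$ and independent of $P_\theta$.

The posterior support is $[0,1]$ for every $n$. At a positive law, the limiting posterior is continuous on $[\ell,u]$. An equal-tailed interval of fixed level below one therefore contains $[\ell,u]$ with probability tending to zero.

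Now let $p=P(X=1,Y=0)$, with sample frequency $\hat p$. By Thm. 1, the same posterior gives

$$
T_n^+=1-\hat p+z\sqrt{p(1-p)/n}+o_P(n^{-1/2}),
$$

which is the Wald limit for Manski's bound. Reaching that bound requires both $B_y$ to be near one, so $\kappa=2a$. For the flat prior, Thm. 4(c) applies with $\gamma_3$ arbitrarily close to $1$.

**An instrumental variable.** The Balke–Pearl upper bound is a minimum of finitely many smooth expressions. Suppose several of them tie at a positive interior law, with gradients $g_j$ in the inner product $\langle\cdot,\cdot\rangle_P$. The minimax theorem gives

$$
\sigma=\max_{\|h\|_P\le1}\min_j\langle g_j,h\rangle_P=\min_{g\in\operatorname{conv}\{g_j\}}\|g\|_P .
$$

The plug-in estimator converges here to a minimum of Gaussians and is biased inward. The posterior tail instead selects the convex combination of the tied expressions that has the smallest variance, and reports its standard error.

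## 6. Conclusion

Under partial identification, the bulk of a posterior is shaped by the prior, while its tails contain efficient estimates of the bounds and their standard errors. One formula extracts them for all discrete causal models. The results are asymptotic, and we make no claim about performance at moderate sample sizes. Uniform coverage is proved only for linear problems, and polynomial training accuracy only at generic laws.

## References

- Balke, A. & Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA*.
- Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.
- Bellot, A. & Dhir, A. (2026). Foundation models for partial causal identification. arXiv:2608.20841.
- Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Chen, X., Christensen, T. & Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica*.
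- Comte, G., Lion, J.-M. & Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*
- Cui, Y. & Hannig, J. (2025). A generalized fiducial framework for partially identified treatment effects. arXiv:2501.00837.
- Donoho, D. & Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. & Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *JASA*.
- Eichelsbacher, P. & Ganesh, A. (2002). Moderate deviations for Bayes posteriors. *Scand. J. Statist.*
- Gafarov, B. (2025). Simple subvector inference on sharp identified set in affine models. *J. Econometrics*.
- Ganesh, A. & O'Connell, N. (1999). An inverse of Sanov's theorem. *Statist. Probab. Lett.*
- Ghosal, S., Ghosh, J. & van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.*
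- Giacomini, R. & Kitagawa, T. (2021). Robust Bayesian inference for set-identified models. *Econometrica*.
- Hirano, K. & Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*.
- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.
- Javurek, E., Frauen, D., Brockschmidt, M., Schweisthal, J. & Feuerriegel, S. (2026). Amortizing causal sensitivity analysis via prior data-fitted networks. arXiv:2605.10590.
- Jiang, W. (2016). On limiting distribution of quasi-posteriors under partial identification. arXiv:1610.01747.
- Kitagawa, T., Montiel Olea, J., Payne, J. & Velez, A. (2020). Posterior distribution of nondifferentiable functions. *J. Econometrics*.
- Kline, B. & Tamer, E. (2016). Bayesian inference in a class of partially identified models. *Quant. Econ.*
- Liao, Y. & Jiang, W. (2010). Bayesian analysis in moment inequality models. *Ann. Statist.*
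- Liao, Y. & Simoni, A. (2012). Semi-parametric Bayesian partially identified models based on support function. arXiv:1212.3267.
- Manski, C. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.*
- Melnychuk, V., Balazadeh, V., Feuerriegel, S. & Krishnan, R. (2026). Frequentist consistency of prior-data fitted networks for causal inference. arXiv:2603.12037.
- Moon, H. R. & Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica*.
- Müller, S., Hollmann, N., Pineda Arango, S., Grabocka, J. & Hutter, F. (2022). Transformers can do Bayesian inference. *ICLR*.
- Tian, J. & Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
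- Zhang, J., Tian, J. & Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

## A. Related Work

Moon & Schorfheide (2012) and Jiang (2016) describe the prior-dependent bulk of a partially identified posterior. The closest precursor of our work is Liao & Jiang (2010). They show that the posterior decays rapidly outside the identified set, and use this to estimate the set consistently. Thms. 1–3 go from consistency to efficient estimation, standard errors and exact coverage.

Kline & Tamer (2016), Liao & Simoni (2012), Giacomini & Kitagawa (2021) and Cui & Hannig (2025) obtain frequentist coverage from a distribution over the *bounds*. These methods compute the bounds for each draw and rely on differentiability. Without differentiability, posterior and frequentist inference can disagree (Kitagawa et al., 2020). Chen et al. (2018) calibrate likelihood-ratio sets using posterior draws of the full parameter and evaluations of the likelihood. Gafarov (2025) obtains uniformly valid normal inference for linear programs by explicit regularization. In our setting, moving into the tail plays a similar role. Bellot (2026) studies when causal bounds reduce to one linear program.

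Among causal PFNs, Melnychuk et al. (2026) treat frequentist inference for point-identified effects, and Javurek et al. (2026) train on bounds obtained by optimization.

Several ingredients of our proofs are standard. Thickness is a prior mass condition in the manner of Ghosal et al. (2000). Lemma 1 is a quantitative form of the large and moderate deviation principles for posteriors (Ganesh & O'Connell, 1999; Eichelsbacher & Ganesh, 2002). Those principles determine the leading term of the log-probability, whereas $\hat u_n$ appears in the next term. The function $\omega_P$ is a local modulus of continuity in the sense of Donoho & Liu (1991). Power laws for prior volumes are central to singular learning theory (Watanabe, 2009), and Lemma 3 is an elementary substitute for the finer volume theorem of Comte et al. (2000).

## B. Proofs

We use the Tarski–Seidenberg theorem, cell decomposition, smooth stratification and Puiseux expansion of semialgebraic functions (Bochnak et al., 1998). The function $\omega_P$ is semialgebraic and nondecreasing. It tends to $0$ at $0$ because $K$ is compact. Hence it either vanishes near $0$ or satisfies

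$$
\omega_P(\rho)=c\rho^\beta\,(1+O(\rho^\nu)),\qquad c,\beta,\nu>0. \tag{3}
$$

In particular, $\sigma=\lim\omega_P(\rho)/\rho$ exists in $[0,\infty]$ at every law. If $\sigma<\infty$, then for some $\nu>0$,

$$
\omega_P(\rho)=\sigma\rho+O(\rho^{1+\nu}). \tag{4}
$$

We drop the subscript $P$ from norms and inner products.

### B.1. Proof of Proposition 1

Let $(Q,\psi)$ come from $\theta_0$. Let $m$ bound the degrees of the monomials, and put $\delta=\varepsilon/m$. If $\theta\ge(1-\delta)\theta_0$ coordinatewise, then each of $P_\theta(v)$, $\Psi_\theta$ and $1-\Psi_\theta$ is at least $1-\varepsilon$ times its value at $\theta_0$. So $\theta$ lies in the set of Def. 2.

In a simplex with $J$ coordinates, the condition holds at $(1-\delta)\theta_0+\delta\theta'$ for every probability vector $\theta'$. Restrict to those $\theta'$ whose coordinates are all at least $1/(2J)$. This region has volume $c\delta^{J-1}$. All its coordinates lie in $[\delta/(2J),1]$, so the Dirichlet density there is at least a constant times a fixed power of $\delta$. Multiplying over the simplices gives mass at least $c'\varepsilon^{A'}$, uniformly in $\theta_0$. Since $\varepsilon\le1/2$, the constant can be absorbed into the exponent. ∎

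### B.2. Proof of Proposition 2

(a) By smooth stratification, we can remove a closed lower-dimensional set so that $\mathcal P$ is locally a $C^2$ manifold on which $u$ is $C^2$. Remove also the boundary of the set where the differential of $u$ vanishes. At a remaining law there is a tangent vector $g$ with

$$
u(Q)=u(P)+\langle g,Q-P\rangle+O(\|Q-P\|^2),\qquad Q\in\mathcal P\text{ near }P, \tag{5}
$$

and $u$ is locally constant if $g=0$. Thus $\sigma=\|g\|$. When $g\neq 0$, the equality case of Cauchy–Schwarz gives $h=g/\sigma$. The function $\varphi=g/P$ is a score of the model and represents the derivative of $u$. It is therefore the efficient influence function.

(b) Parameterize by the distributions of response functions, so that $\theta$ ranges over a polytope. Let $F(\theta)$ be the vector of $c$-factors. It is linear in $\theta$, and $P_\theta(v)=\prod_CF_C(v)$. For positive laws, $F_C(v)$ is the product, over the variables in $C$, of their conditional probabilities given their predecessors in a topological order (Tian & Pearl, 2002). So $F$ is a locally Lipschitz function of the law. All estimates below are uniform over $P\ge\eta$ and small distances.

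Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. The constant depends only on the constraint matrix. Apply it to $\{\theta:P_\theta=P\}$, which is obtained by fixing $F(\theta)$. Since $\Psi$ is affine,

$$
\omega_P(\rho)=O(\rho). \tag{6}
$$

Hence $\sigma<\infty$.

Let $\theta_0$ attain $u(P)$, and let $\rho_i=\|P_{\theta_i}-P\|$ for $i=1,2$. For $\lambda_i\ge0$ with $\lambda_1+\lambda_2\le1$, put $\theta=\theta_0+\sum_i\lambda_i(\theta_i-\theta_0)$. We have $F(\theta_i)-F(\theta_0)=O(\rho_i)$. Expanding the product of $c$-factors gives

$$
\begin{aligned}
P_\theta-P&=\textstyle\sum_i\lambda_i(P_{\theta_i}-P)+O\big(\sum_i\lambda_i\rho_i^2\big),\\
\Psi_\theta-u(P)&=\textstyle\sum_i\lambda_i(\Psi_{\theta_i}-u(P)).
\end{aligned}\tag{7}
$$

Suppose $\sigma>0$ and two steepest sequences have distinct limiting unit directions $h_1,h_2$. Apply (7) along them with $\rho=\min(\rho_1,\rho_2)$ and $\lambda_i=\rho/(2\rho_i)$. The query increases by $(\sigma+o(1))\rho$, at distance $(\|h_1+h_2\|/2+o(1))\rho$. Since $\|h_1+h_2\|<2$, this contradicts the definition of $\sigma$. Compactness of the unit sphere now gives the convergence in Def. 4. ∎

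### B.3. Posterior quantiles and the likelihood

Fix the true law $P$, and let $\hat P$ be the empirical law. Write

$$
u=u(P),\qquad N=\sqrt n(\hat P-P),\qquad W=\|N\|,\qquad G(s)=\omega_P(s/\sqrt n),
$$

$$
L(Q)=\sum_{i=1}^n\log\frac{P(V_i)}{Q(V_i)},\qquad H(y)=\max\{\psi:(Q,\psi)\in K,\ L(Q)\le y\}\quad(y\ge0).
$$

The function $L$ is convex and lower semicontinuous, and $L(P)=0$. In particular, $H(y)\ge u$. Since the KL divergence is at most the $\chi^2$ divergence,

$$
L\ge-n\,\mathrm{KL}(\hat P\|P)\ge-W^2 .
$$

The mean of $W^2$ is at most the number of configurations. So $W=O_P(1)$, and the event $E_n=\{W^2\le\log n\}$ has probability tending to one, uniformly in $P$.

**Lemma 1.** *Let $C_0=A+2$. On $E_n$, for large $n$ and $\sqrt{2C_0\log n}\le t\le n$,*

$$
H(t^2/2-C_0\log n)-1/n\ \le\ \xi_n(t)\ \le\ H(t^2/2+C_0\log n).
$$

*Proof.* Use thickness with $\varepsilon=1/n$, and note that $(1-1/n)^n\ge1/4$. The normalizing constant satisfies

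$$
n^{-A}/4\le\int e^{-L(P_\theta)}\,d\Pi\le n .
$$

If $\Psi_\theta>H(y)$, then $L(P_\theta)>y$. Therefore

$$
\Pi(\Psi>H(y)\mid\mathcal D_n)\le4n^Ae^{-y}.
$$

Thickness at a maximizer for $H(y)$ gives

$$
\Pi(\Psi\ge H(y)-1/n\mid\mathcal D_n)\ge n^{-A-1}e^{-y}/4 .
$$

For $t\ge1$ we have $e^{-t^2/2}/(6t)\le\Phi(-t)\le e^{-t^2/2}$. So the first bound is strictly below $\Phi(-t)$ at $y=t^2/2+C_0\log n$. The second is strictly above $\Phi(-t)$ at $y=t^2/2-C_0\log n$. ∎

Next we expand $L$. On the support of $P$, put $e_v=(Q(v)-P(v))/P(v)$. Then $L(Q)=-n\sum_v\hat P(v)\log(1+e_v)$, and $-\sum_vP(v)e_v$ is the mass of $Q$ outside that support. With $s=\sqrt n\,d_P(Q)$, Taylor's formula gives

$$
L(Q)=\frac{s^2}2-\sqrt n\,\langle N,Q-P\rangle+O\Big(\frac{s^3+Ws^2}{\sqrt n}\Big) \tag{8}
$$

when $s/\sqrt n$ is small. On $E_n$, the remainder is $o(1)$ if $s$ is bounded by a power of $\log n$.

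For $s>0$, choose a deterministic maximizer $(Q_s,\psi_s)$ for $G(s)$, and put

$$
h_s=\sqrt n\,(Q_s-P)/s,\qquad Z(s)=\langle N,h_s\rangle .
$$

Note that $\|h_s\|\le1$.

**Lemma 2.** *Let $t=t_n$ be admissible, and fix $x\in\mathbb R$ and $\delta>0$. On $E_n$, for large $n$:*

*(i) If $L(Q)\le t^2/2+C_0\log n$, then $\sqrt n\,d_P(Q)\le t+2W+1$. Consequently,*

$$
u-1/n\le\xi_n(t)\le u+G(t+2W+1).
$$

*(ii) If $Z(t+x)\ge x+\delta$, then $\xi_n(t)\ge u+G(t+x)-1/n$.*

*The threshold for $n$ is uniform over laws $P\ge\eta$.*

*Proof.* (i) Otherwise, the segment from $P$ to $Q$ contains a point with $s=t+2W+1$. By (8), at that point

$$
L\ge s(s-2W)/2-o(1)\ge(t+1)^2/2-o(1)>t^2/2+C_0\log n .
$$

This contradicts the convexity of $L$. The bounds on $\xi_n(t)$ follow from Lemma 1.

(ii) Put $s=t+x$. By (8),

$$
L(Q_s)\le s^2/2-s(x+\delta)+o(1)=t^2/2-\delta t+O(1)\le t^2/2-C_0\log n .
$$

Now apply Lemma 1. ∎

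### B.4. Proof of Theorem 1

By (4), uniformly for $s$ up to any fixed power of $\log n$,

$$
\sqrt n\,G(s)=\sigma s+o(1). \tag{9}
$$

If $\sigma=0$, the theorem follows from Lemma 2(i). Assume $\sigma>0$, and let $Z=\langle N,h\rangle$. Then $\hat u_n=u+\sigma Z/\sqrt n$, and $Z$ is asymptotically standard normal.

*Lower bound.* Suppose $s>0$ and $s/\sqrt n\to0$. We have

$$
G(s)=\psi_s-u\le\omega_P(\|Q_s-P\|),\qquad\|Q_s-P\|\le s/\sqrt n .
$$

By (4), it follows that $\|h_s\|\to1$ and $(\psi_s-u)/\|Q_s-P\|\to\sigma$. Regularity gives

$$
h_s\to h. \tag{10}
$$

Hence $Z(t+x)=Z+o_P(1)$ for each fixed $x$. By Lemma 2(ii) and (9), with probability tending to one,

$$
Z\ge x+2\delta\quad\Longrightarrow\quad\sqrt n(\xi_n(t)-u)\ge\sigma(t+x)-\delta .
$$

Apply this on a finite grid of values of $x$ with spacing $\delta$. Since $Z$ is tight and $\delta$ is arbitrary,

$$
\sqrt n(\xi_n(t)-u)\ge\sigma(t+Z)-o_P(1). \tag{11}
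$$

*Upper bound.* Let $(Q^*,\psi^*)$ attain $H(t^2/2+C_0\log n)$, and put $s^*=\sqrt n\|Q^*-P\|$. Lemma 2(i) gives $s^*\le t+O_P(1)$. Lemma 1, (9) and (11) give

$$
\sigma t-O_P(1)\le\sqrt n(\xi_n(t)-u)\le\sqrt n(\psi^*-u)\le\sigma s^*+o(1). \tag{12}
$$

So $s^*=t+O_P(1)$, and $(\psi^*-u)/\|Q^*-P\|\to\sigma$ in probability. By regularity, the direction of $Q^*-P$ tends to $h$ in probability. Substituting in (8),

$$
(s^*)^2/2-s^*(Z+o_P(1))\le t^2/2+C_0\log n+o(1).
$$

Rearrange and divide by $(s^*+t)/2$. Since $\log n=o(t)$, this gives $s^*\le t+Z+o_P(1)$. By (12), the reverse of (11) holds.

The two remaining claims follow by substituting the expansions at $r$ and $R$. The coefficients in (2) are bounded and reproduce linear functions of $t$ exactly. ∎

### B.5. Proof of Theorem 2

Part (b) follows from Thm. 1. For the other parts, fix $0<\delta<z/2$ and put

$$
s=r-z+\delta,\qquad S=R+2\sqrt{\log n}+1 .
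$$

By Lemma 2(i), on $E_n$ both $\xi_n(r)$ and $\xi_n(R)$ lie in $[u-1/n,\ u+G(S)]$. Since $G(S)\to0$, we have $T_n^+\to u$ in probability.

The variable $Z(s)$ is a normalized sum of centered i.i.d. terms with variance at most one. These terms are bounded in terms of the smallest nonzero cell of $P$. Chebyshev's inequality when the variance is small, and the Berry–Esseen theorem otherwise, give

$$
\Pr\{Z(s)\ge-z+2\delta\}\ge\Phi(z-2\delta)-o(1). \tag{13}
$$

This is uniform over $P\ge\eta$. On the intersection of this event with $E_n$, Lemma 2(ii) gives $\xi_n(r)\ge u+G(s)-1/n$.

Because $r\sqrt{\log n}=o(R)$, for large $n$ we have

$$
(R-z)s-(r-z)S=\delta(R-z)-(r-z)\big(z+2\sqrt{\log n}+1\big)>0 .
$$

So $r-z\le(R-z)s/S$. Also $(R-z)/(R-r)\le2$. On the same event, (2) therefore yields

$$
T_n^+-u\ \ge\ b_n-\frac2n-2\Big[\frac sS\,G(S)-G(s)\Big]_+ . \tag{14}
$$

It suffices to show that the last term is $o(b_n)$. Then the right side of (14) is eventually positive, and we let $\delta\downarrow0$ in (13).

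(a) If $\sigma<\infty$, (4) bounds the bracket by $O((S/\sqrt n)^{1+\nu})=o(b_n)$. If $\sigma=\infty$, then (3) holds with $\beta<1$, and

$$
\frac{G(s)}{(s/S)\,G(S)}\sim(S/s)^{1-\beta}\to\infty .
$$

In that case the last term of (14) is eventually zero.

(c) Put $\rho=S/\sqrt n$. Use (7) with $\lambda_1=\lambda$, $\lambda_2=0$ and $\theta_1$ a maximizer for $\omega_P(\rho)$. For a constant $c$ that is uniform over $P\ge\eta$,

$$
\omega_P\big(\lambda\rho(1+c\rho)\big)\ge\lambda\,\omega_P(\rho),\qquad0\le\lambda\le1 .
$$

Take $\lambda=(s/S)/(1+c\rho)$. The bracket in (14) is then at most $c\rho\,\omega_P(\rho)$. By (6), this is $O(\rho^2)=o(b_n)$, uniformly over $P\ge\eta$. ∎

### B.6. Proof of Theorem 3 and Corollary 1

The equality in Thm. 3 follows from Thm. 1. For the inequality, fix $s>x/\sigma$ and let $P_n=Q_s$. By (9), $u(P_n)>u+x/\sqrt n$ for large $n$. The test that rejects $P_n$ when $U_n\le u+x/\sqrt n$ thus has asymptotic level at most $\Phi(-z)$.

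By (8) and (10), the log-likelihood ratio $-L(P_n)$ converges under $P$ to $\mathcal N(-s^2/2,s^2)$. The asymptotic Neyman–Pearson lemma (van der Vaart, 1998, Ch. 15) bounds the limiting power of the test at $P$ by $\Phi(s-z)$. Let $s\downarrow x/\sigma$.

Cor. 1 follows by applying Thm. 2(a), Prop. 2(a) and Thm. 1 to $\Psi$ and to $1-\Psi$, with a union bound. ∎

### B.7. Proof of Proposition 3

Take one binary variable $V$, with $\Psi=\theta=P(V=1)$ and true value $1/2$. If $k$ is the number of ones, then $\hat u_n=k/n$. The first prior is uniform.

For the second, choose $B\ge\max(1,\sqrt C)$, a large integer $n_1$, and $n_{j+1}=2^{n_j}$. Define nested intervals and functions by

$$
I_j=\Big\{|\theta-\tfrac12|\le\frac{B\log n_j}{\sqrt{n_j}}\Big\},\qquad
f_j(\theta)=n_j^{-5B}\Big(\frac{1-\theta}\theta\Big)^{\lfloor\sqrt{n_j}\rfloor}\ \text{ on }I_j,
$$

with $f_j=1$ outside $I_j$. Then $n_j^{-10B}\le f_j\le1$. The second prior has density proportional to $\prod_jf_j$.

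This prior is thick. The set in Def. 2 is an interval of length $\varepsilon$. Let $j$ be the last index with $|I_j|>\varepsilon/2$, so that $n_j\le\varepsilon^{-4}$. At least half of the interval lies outside $I_{j+1}$. There the density is at least $\prod_{i\le j}n_i^{-10B}\ge\varepsilon^{80B}$. If no such $j$ exists, the density is at least one on half of the interval.

Now let $n=n_j$ and $m=\sum_{i\le j}\lfloor\sqrt{n_i}\rfloor\sim\sqrt n$. Suppose $|k-n/2|\le\sqrt{n\log n}$, which has probability tending to one. Compare the posterior under the second prior given $k$ ones with the posterior under the uniform prior given $k-m$ ones. Their densities are proportional on $I_j\setminus I_{j+1}$.

By thickness and Pinsker's inequality, each density is at most $n^{O(1)}\exp(-2n(\theta-\hat\theta)^2)$, where $\hat\theta$ is the corresponding sample frequency. So each gives the complement of $I_j\setminus I_{j+1}$ mass at most

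$$
n^{O(1)}\Big(e^{-(2B^2-o(1))\log^2n}+|I_{j+1}|\Big)=o\big(e^{-C\log^2n}\big).
$$

The uniform-prior posterior at $k-m$ is therefore an allowed choice of $q_n$ under the second prior.

Suppose $\Gamma_n$ works under the uniform prior. The law of $k-m$ is contiguous to that of $k$, by the local limit theorem. Hence, along $n_j$,

$$
\Gamma_n(q_n)=(k-m)/n+o_P(n^{-1/2})=\hat u_n-(1+o_P(1))\,n^{-1/2}.
$$

So $\Gamma_n$ fails under the second prior. ∎

### B.8. Proof of Theorem 4

**Lemma 3.** *Let $\Pi$ be canonical with rational $a$, and let $(B_x)$ be a semialgebraic family of subsets of $\Theta$. There are a semialgebraic function $w(x)\in[0,1]$ and constants $c,c',m>0$ such that*

$$
c\,w(x)\le\Pi(B_x)\le c'\,w(x)\big(1+\log(1/w(x))\big)^m,
$$

*where the right side is zero if $w(x)=0$.*

*Proof.* Split each simplex according to its largest coordinate. Replace each other coordinate $\theta_i$ by $\theta_i^a$. This change of variables is semialgebraic, and it makes the density bounded above and below. So it suffices to treat Lebesgue measure on $[0,1]^m$, and to take the maximum of $w$ over finitely many pieces.

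We use induction on $m$. For $m=0$, take the indicator that $B_x$ is nonempty. Suppose $w'(x,y)$ works for the slice of $B_x$ with last coordinate $y$. Put

$$
w(x)=\sup_{0<\lambda\le1}\lambda\cdot\operatorname{length}\{y\in[0,1]:w'(x,y)\ge\lambda\}.
$$

These level sets are unions of boundedly many intervals with semialgebraic endpoints. So $w$ is semialgebraic. The lower bound follows from Markov's inequality.

For the upper bound, the set where $2^{-j-1}<w'\le2^{-j}$ has length at most $\min(1,2^{j+1}w)$. Its slices contribute at most a constant times $\min(2^{-j},2w)(j+2)^{m-1}$ to the volume. Summing over $j\ge0$ gives the claim. ∎

For $Q\in\mathcal P_+$, and with $|\cdot|$ the Euclidean norm, define

$$
M_0(Q,\varepsilon)=\Pi\{|P_\theta-Q|\le\varepsilon\},\qquad
M_1(Q,\varepsilon)=\Pi\{|P_\theta-Q|\le\varepsilon,\ \Psi_\theta\ge u(Q)-\varepsilon\}.
$$

**Lemma 4.** *For generic $P$ there are rationals $0\le p_0\le p_1\le A$ such that, uniformly for $Q\in\mathcal P$ near $P$ and small $\varepsilon$,*

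$$
\log M_i(Q,\varepsilon)=p_i\log\varepsilon+O(\log\log(1/\varepsilon)),\qquad i=0,1.
$$

*Proof.* Let $w(Q,\varepsilon)$ be the function that Lemma 3 gives for $M_i$. It is positive by thickness. Work in semialgebraic coordinates on a top-dimensional cell of $\mathcal P_+$. By cell decomposition, a generic $P$ has a connected neighborhood $O$ such that $w$ is continuous on some $O\times(0,\varepsilon_0)$.

Being semialgebraic, $w$ satisfies a nontrivial polynomial equation $\sum_jc_j(Q,\varepsilon)w^j=0$. Write each nonzero coefficient as $\varepsilon^{e_j}\tilde c_j(Q,\varepsilon)$ with $\tilde c_j(\cdot,0)\not\equiv0$. Generically, all $\tilde c_j(P,0)$ are nonzero. After shrinking $O$ and $\varepsilon_0$, the $j$th term has absolute value comparable to $\varepsilon^{e_j}w^j$.

The two largest terms of a vanishing sum are comparable. So at each point $w$ is comparable to $\varepsilon^p$, for one of finitely many rationals $p$. For small $\varepsilon$ these alternatives are separated from one another. By continuity and connectedness, the same $p$ applies throughout. Finally, $(\varepsilon/2)^A\le M_1\le M_0\le1$ gives the inequalities between the exponents. ∎

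Set $\kappa=p_1-p_0$, and take $P$ generic in the senses of both Lemma 4 and Prop. 2(a). Work on the event $W^2\le\log\log n$, whose probability tends to one. Write $\approx$ for equality up to factors bounded by fixed powers of $\log n$. Put $y=\sqrt n(P_\theta-P)$.

By (8) and convexity, $L\ge(\log^4n)/4$ wherever $\|y\|>\log^2n$. That region is negligible in all the integrals below. On its complement,

$$
L=\tfrac12\|y-N\|^2-\tfrac12W^2+o(1). \tag{15}
$$

The normalizing constant is $\approx n^{-p_0/2}$. For the upper estimate, use $e^{-L}\le\log n$ and $M_0$ at radius $O(\log^2n/\sqrt n)$. For the lower estimate, use (15) and $M_0(P,n^{-1/2})$.

**Part (a).** Let $Z=\langle N,h\rangle$. Suppose $\|y\|\le\log^2n$ and $\Psi_\theta\ge\hat u_n+\sigma t/\sqrt n$. By (5),

$$
\langle y-N,h\rangle\ge t-O(\log^4n/\sqrt n).
$$

So (15) gives $L\ge t^2/2-W^2/2-o(1)$. The prior mass of these $\theta$ is at most $M_1(P,O(\log^2n/\sqrt n))\approx n^{-p_1/2}$.

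For the reverse estimate, recall that $h$ is tangent to $\mathcal P$. We can therefore choose $Q\in\mathcal P$ with

$$
\sqrt n(Q-P)=(t+Z+1/\log n)\,h+O(\log^2n/\sqrt n).
$$

Let $\varepsilon=1/(\sqrt n\log^2n)$. By (5), every $\theta$ counted in $M_1(Q,\varepsilon)$ has $\Psi_\theta>\hat u_n+\sigma t/\sqrt n$. Such a $\theta$ has $y=(t+Z)h+O(1/\log n)$, so (15) gives $L\le t^2/2+O(1)$. Moreover, $M_1(Q,\varepsilon)\approx n^{-p_1/2}$.

The posterior probability is therefore $\approx n^{-\kappa/2}e^{-t^2/2}$, as claimed. The argument gives the same estimate for the strict tail.

**Parts (b) and (c).** Let $\Delta_n$ be the KL divergence from the binned posterior to the network's output on the observed data. In (c), Markov's inequality gives $\Delta_n=o_P(n^{-\gamma_3})$. In (b), thickness shows that the prior predictive probability of each dataset is at least $n^{-A}/4$ times its probability under $P$. Hence $\mathbb E_P\Delta_n\le4n^A\epsilon_n$, with the same conclusion.

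For any union of bins $B$, the Hellinger–KL inequality gives

$$
\Big(\sqrt{\Pi(\Psi\in B\mid\mathcal D_n)}-\sqrt{q_n(B\mid\mathcal D_n)}\Big)^2\le\Delta_n .
$$

Thus, with probability tending to one, for $j=1,2,3$,

$$
\Pi(\Psi\ge x_j-1/n\mid\mathcal D_n)\ge\tfrac12n^{-\gamma_j},\qquad
\Pi(\Psi>x_j+1/n\mid\mathcal D_n)\le2n^{-\gamma_j}. \tag{16}
$$

We derive the expansion from (16) at each fixed generic law with $\kappa<2\gamma_1$. This proves (b), and (c) then follows by dominated convergence.

Suppose $\sigma>0$. Part (a), (16) and monotonicity of the tail give

$$
\frac{\sqrt n\,(x_j-\hat u_n)}{\sigma\sqrt{\log n}}=\sqrt{2\gamma_j-\kappa}+O\Big(\frac{\log\log n}{\log n}\Big).
$$

In particular, $x_3-x_1>n^{-1/2}$ for large $n$. The three distinct points $(\sqrt{2\gamma_j-\kappa},\gamma_j)$ lie on the parabola $\tau\mapsto\kappa/2+\tau^2/2$. The coefficients of the interpolating parabola depend smoothly on the points. Undoing the rescaling gives

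$$
\hat m=\hat u_n+O\Big(\frac{\log\log n}{\sqrt{n\log n}}\Big),\qquad\hat s=\frac\sigma{\sqrt n}(1+o(1)),
$$

which is the required expansion.

Suppose $\sigma=0$. Then $u$ is constant near $P$, so the posterior probability of $\Psi>u$ is smaller than every power of $1/n$. With $\varepsilon$ as in part (a), using $M_1(P,\varepsilon)$ gives

$$
\Pi(\Psi\ge u-\varepsilon\mid\mathcal D_n)\ge n^{-\kappa/2}(\log n)^{-O(1)} .
$$

By (16), all $x_j$ lie in $[u-\varepsilon-1/n,\ u+1/n]$. The rule then returns $x_3+b_n$. This is at least $u$ and equals $\hat u_n+o(n^{-1/2})$. ∎
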